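# A Short Proof of the Block Thresholding Rate for Uniform and Poisson Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Chicken (2001) showed that James–Stein block thresholding, applied to sorted data as if they were equispaced, attains the squared-error rate with exponent $2\alpha/(2\alpha+1)$ under uniform and Poisson designs. The noise is Gaussian with known variance. The regression function lies in a ball of $B^\alpha_{p,q}$, with $p\ge2$ and $q\ge1$, and in a Hölder ball of exponent $2\alpha/(2\alpha+1)$. The wavelet is compactly supported with $r$ vanishing moments, and $1/2\le\alpha\le r$. We give a short, self-contained proof, in which two triangle inequalities and a Chernoff bound replace the equispaced risk theorem. The same argument covers the estimator that reflects the data up to a dyadic length.

*MSC:* Primary 62G08; secondary 62G20.

*Key words and phrases.* Block thresholding, James–Stein rule, random design, Poisson process, Besov class.

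## 1. Introduction

Wavelet shrinkage estimates a function by transforming the data, shrinking the coefficients, and transforming back. If the coefficients are shrunk one at a time against the universal threshold of Donoho and Johnstone (1994), the estimator adapts to unknown smoothness but misses the minimax rate by a power of $\log n$. Hall et al. (1999) removed the logarithm by making one decision for each block of coefficients. Cai (1999) did so with a James–Stein rule on blocks of length $\log n$. His analysis rests on an oracle inequality derived from Stein's unbiased risk formula.

For uniformly distributed design points, Cai and Brown (1999) showed that one may sort the data and run the equispaced term-by-term algorithm. Chicken (2001, 2003) used Cai's rule in this way and obtained the rate without a logarithm, for uniform and Poisson designs, over the classes of Section 2.3. The proof combines Cai's risk theorem, the wavelet characterization of Besov spaces, and a bound on the design error that uses both Besov and Hölder smoothness. Chesneau (2007) treated known design densities and $L^p$ loss, using a different estimator and the concentration inequalities of Talagrand and Borell.

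This paper proves Chicken's theorems directly, with the same estimator, threshold and function classes. The James–Stein rule enters through two deterministic bounds. The first says that the error in a block is at most the threshold plus the size of the noise. The second bounds it by a multiple of the size of the signal plus the amount by which the noise exceeds the threshold. We use the first at coarse levels and near the boundary, and the second everywhere else. Neither requires smoothness of the signal, so the design error need only be small in $L^2$, and the Hölder condition alone gives that. No oracle inequality, Stein identity or Besov norm equivalence is used.

The argument also settles two points in the 2001 report, which is the version we follow. There, Cai's theorem is applied to coefficients perturbed by the design, without a check that they lie in a fixed Besov ball. That step is not needed here. Also, the Poisson estimator is defined by reflecting the data, but the proof treats a version that discards observations. We treat the reflected version, in which the errors are dependent.

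The ingredients have clear precedents. Bounding the loss of a block according to the size of its noise is an established technique, and the closest use known to us is by Chesneau et al. (2010). Their general theorem compares the noise norm with half the threshold, and they obtain Cai's constant in a separate proposition for white noise. Our Lemma 1 compares it with the whole threshold, so Cai's constant comes directly from the Chernoff bound. Inequality (6) is a block analogue of the shrinkage property of soft thresholding in Donoho (1995). Brown et al. (2008) also analyze Cai's rule on perturbed coefficients. The use of order statistics in Lemma 2 comes from Cai and Brown (1999) and Chicken (2001), and Lemma 3 is a classical Jackson-type estimate (see Meyer (1990)). What is offered here is the short route through these ideas.

Section 2 defines the estimator and states the results, and Section 3 proves them. Since the estimator is unchanged, we refer to Chicken (2001) for simulations.

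## 2. Methodology

### 2.1 Wavelets

Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis, with $\int\phi=1$. Both vanish outside $[-R,R]$, where $R$ is a positive integer. We say that $\psi$ has $r$ vanishing moments if $\int x^l\psi(x)\,dx=0$ for $l=0,\dots,r-1$. For $1\le k\le2^j$, let $\phi_{jk}$ and $\psi_{jk}$ be the 1-periodizations of $2^{j/2}\phi(2^jx-k)$ and $2^{j/2}\psi(2^jx-k)$, viewed as elements of $L^2[0,1]$.

We use two basic facts (Daubechies (1992)). First, $\sum_{i\in\mathbb Z}\phi(x-i)=1$ almost everywhere. Second, for $0\le j_0\le J$, the families

$$\{\phi_{Ji}\}\qquad\text{and}\qquad\{\phi_{j_0k}\}\cup\{\psi_{jk}:j_0\le j<J\}$$

are orthonormal bases of the same subspace of $L^2[0,1]$. The orthogonal matrix $W$ that changes the first basis into the second is the discrete wavelet transform.

### 2.2 The Estimator

The observations are

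$$y_i=f(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$

where $\sigma>0$ is known and the $\varepsilon_i$ are independent standard normal variables, independent of the design. In the *uniform design*, $N$ is fixed and the $x_i$ are independent and uniform on $[0,1]$. In the *Poisson design*, they are the points in $[0,1]$ of a Poisson process of rate $\mu$. Relabel the data so that $x_1\le\dots\le x_N$. This does not change the law of the errors or their independence from the design.

Let $n=2^J$ be the least power of two with $n\ge N$, and put $a=N/n\in(\frac12,1]$. Reflect the data about the last point by setting

$$(x_i,y_i,\varepsilon_i)=(x_{2N-i},y_{2N-i},\varepsilon_{2N-i}),\qquad N<i\le n.$$

The extended signal corresponds to the function

$$g(u)=f(\rho(u)),\qquad \rho(u)=\min(u/a,\,2-u/a),\qquad 0\le u\le1.$$

If $N$ is a power of two, nothing is added and $g=f$.

Fix a primary level $j_0$, replaced by $J$ when $J<j_0$. Let $\tilde\xi_{j_0k}$ and $\tilde\theta_{jk}$ be the entries of $n^{-1/2}Wy$. Let $L$ be $\log n$ rounded in either direction to a positive integer. Divide each level $j_0\le j<J$ into blocks of $L$ consecutive indices, the last of which may be shorter. Let $\lambda=4.50524\ldots$ be Cai's constant, the root greater than 1 of $\lambda-\log\lambda=3$. With $|\cdot|$ the Euclidean norm, the James–Stein rule is

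$$\eta(v)=\Big(1-\frac{t^2}{|v|^2}\Big)_+v,\qquad \eta(0)=0,\qquad t^2=\frac{\lambda L\sigma^2}{n}.$$

For each block $B$, put $\hat\theta_B=\eta(\tilde\theta_B)$, where $\tilde\theta_B$ is the vector of its coefficients. The estimates of $g$ and $f$ are

$$\hat g=\sum_{k=1}^{2^{j_0}}\tilde\xi_{j_0k}\phi_{j_0k}+\sum_{j=j_0}^{J-1}\sum_{k=1}^{2^j}\hat\theta_{jk}\psi_{jk},\qquad \hat f(x)=\hat g(ax),\quad 0\le x\le1.$$

In the Poisson design, $\hat f$ is set to zero unless $5\le N\le2\mu$.

Throughout,

$$\beta=\frac{2\alpha}{2\alpha+1},$$

and $C$ denotes a constant that depends only on $\alpha,M,\sigma,j_0$ and the wavelets. The classes in the following statements are defined in Section 2.3.

**Theorem 1** *Let $\psi$ have $r$ vanishing moments, and let $\frac12\le\alpha\le r$, $2\le p\le\infty$, $1\le q\le\infty$ and $0<M<\infty$. In model (1) with the Poisson design, for every $\mu>0$,*

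$$\sup_{f\in F^\alpha_{p,q}(M)}E\|\hat f-f\|_2^2\le C\mu^{-\frac{2\alpha}{2\alpha+1}}.$$

**Theorem 2** *Let $\psi,\alpha,p,q$ and $M$ be as in Theorem 1. In model (1) with the uniform design, for every $N\ge1$,*

$$\sup_{f\in F^\alpha_{p,q}(M)}E\|\hat f-f\|_2^2\le CN^{-\frac{2\alpha}{2\alpha+1}}.$$

**Corollary 1** *If $\psi$ has $r$ vanishing moments and $\frac12\le\alpha\le r$, both bounds hold with the Hölder ball $\Lambda^\alpha(M)$ in place of $F^\alpha_{p,q}(M)$.*

These are Theorems 1 and 2 and Corollaries 1 and 2 of Chicken (2001), except that $N$ in Theorem 2 need not be a power of two.

### 2.3 Function Spaces

Write $\alpha=m+s$, where $m\ge0$ is an integer and $0<s\le1$. For $0<h<1$, let $w_p(F,h)=\|F(\cdot+h)-F\|_{L^p[0,1-h]}$. As in Chicken (2001), the Besov norm is

$$\|f\|_{B^\alpha_{p,q}}=\sum_{l=0}^m\Big(\|f^{(l)}\|_p+\big\|h^{-s}w_p(f^{(l)},h)\big\|_{L^q((0,1),\,dh/h)}\Big).$$

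Taking the differences periodically, or on the whole line, can only increase this norm, so those conventions are covered too. Let $B^\alpha_{p,q}(M)$ be the ball of radius $M$, and put

$$\Lambda^\alpha(M)=B^\alpha_{\infty,\infty}(M),\qquad F^\alpha_{p,q}(M)=B^\alpha_{p,q}(M)\cap\Lambda^\beta(M).$$

The proof uses only two properties of $f\in F^\alpha_{p,q}(M)$:

$$|f(x)|\le M,\qquad |f(x)-f(x')|\le M|x-x'|^\beta,\tag{2}$$

$$w_2(f^{(m)},h)\le2Mh^s.\tag{3}$$

Property (2) comes from $\Lambda^\beta(M)$. For (3), let $w(h)=w_p(f^{(m)},h)$, which dominates the left side because $p\ge2$. The case $q=\infty$ is immediate. For $q<\infty$, averaging $w(h)\le w(v)+w(h-v)$ over $0<v<h$ gives

$$w(h)\le\frac2h\int_0^hw\le2\Big(\frac1h\int_0^hw^q\Big)^{1/q}\le2h^s\Big(\int_0^h\big(v^{-s}w(v)\big)^q\frac{dv}v\Big)^{1/q}\le2Mh^s.$$

Finally, $\alpha\ge\frac12$ gives $\beta\le\min(\alpha,1)$, so $\Lambda^\alpha(M)\subset\Lambda^\beta(M)$. Hence $\Lambda^\alpha(M)=F^\alpha_{\infty,\infty}(M)$, and Corollary 1 is a special case of the theorems.

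## 3. Proof

We need one lemma for the thresholding rule, one for the design, and one for the smoothness of $f$. Until the proof of Theorem 1, the design is uniform and $f$ satisfies (2) and (3). The noiseless data define the random function

$$\bar g=n^{-1/2}\sum_{i=1}^nf(x_i)\phi_{Ji}.\tag{4}$$

**Lemma 1** *For all $b,z\in\mathbb R^d$,*

$$|\eta(b+z)-b|\le t+|z|,\tag{5}$$

$$|\eta(b+z)-b|\le3|b|+2(|z|-t)_+.\tag{6}$$

*If $d\le L$ and $z\sim N(0,n^{-1}\sigma^2I_d)$, then*

$$E(|z|-t)_+^2\le3n^{-1}\sigma^2e^{-L}.\tag{7}$$

*Proof:* For $v\ne0$,

$$|\eta(v)-v|=\min\Big(|v|,\frac{t^2}{|v|}\Big)\le t,\qquad |\eta(v)|=\frac{|v|+t}{|v|}\,(|v|-t)_+\le2(|v|-t)_+.$$

Both bounds also hold at $v=0$. Taking $v=b+z$ and using the triangle inequality gives (5) and (6).

For (7), note that $(|z|-t)_+^2\le(|z|^2-t^2)_+$, and that $x_+\le e^{cx}/c$ for $c>0$. Take $c=(\lambda-1)/(2\lambda)>\frac13$, so that $Ee^{c\chi^2_d}=(1-2c)^{-d/2}\le\lambda^{L/2}$. Then

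$$\frac n{\sigma^2}E(|z|-t)_+^2\le E(\chi_d^2-\lambda L)_+\le3\lambda^{L/2}e^{-(\lambda-1)L/2}=3e^{-L}.\qquad\square$$

**Lemma 2** $E\|\bar g-g\|_2^2\le Cn^{-\beta}$.

*Proof:* Extend $(x_i)$ to $i\in\mathbb Z$ with period $n$, so that $\bar g(u)=\sum_{i\in\mathbb Z}f(x_i)\phi(nu-i)$. The weights $\phi(nu-i)$ sum to one, and at most $2R+1$ of them are nonzero. By Cauchy–Schwarz, for almost every $u\in[0,1]$,

$$(\bar g(u)-g(u))^2\le(2R+1)\sum_{i=-R}^{n+R}\big(f(x_i)-f(\rho(u))\big)^2\phi(nu-i)^2.$$

For $1\le i\le n$, the point $x_i$ is the $l$th of $N$ uniform order statistics, where $l/N=\rho(i/n)$. It has the Beta$(l,N+1-l)$ law, with mean $l/(N+1)$ and variance at most $1/N$. If $\phi(nu-i)\ne0$, then $|\rho(u)-l/N|\le2R/n$, and so $E(x_i-\rho(u))^2\le C/n$. By (2) and Jensen's inequality,

$$E\big(f(x_i)-f(\rho(u))\big)^2\le Cn^{-\beta}.$$

For the other $2R+1$ indices, this squared difference is at most $4M^2$. Since $\int_0^1\phi(nu-i)^2du\le1/n$, integrating gives the bound $C(n^{-\beta}+n^{-1})$. $\square$

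Let $A_{jk}=[(k-R)2^{-j},(k+R)2^{-j}]$.

**Lemma 3** *If $I=[0,a]$ or $I=[a,1]$, then for every $j\ge0$,*

$$\sum_{k:\,A_{jk}\subset I}\langle g,\psi_{jk}\rangle^2\le C2^{-2j\alpha}.$$

*Proof:* On $I$, the map $\rho$ is affine with slope $\pm1/a$. By (3), the function $G=g^{(m)}$ on $I$ satisfies

$$\int_{u,\,u+h\in I}(G(u+h)-G(u))^2du\le Ch^{2s}.$$

Since $m\le r-1$, the $m$-fold primitive $\Psi$ of $\psi$, started at $-\infty$, vanishes outside $[-R,R]$ and has integral zero. Let $\bar G$ be the mean of $G$ on $A_{jk}$, and let $\delta=2R2^{-j}$ be the length of this interval. Integrating by parts $m$ times and applying Cauchy–Schwarz,

$$\begin{aligned}\langle g,\psi_{jk}\rangle^2&=2^{-2jm}\Big(\int_{A_{jk}}(G(u)-\bar G)\,2^{j/2}\Psi(2^ju-k)\,du\Big)^2\le C2^{-2jm}\int_{A_{jk}}(G-\bar G)^2\\&=\frac{C2^{-2jm}}\delta\int_0^\delta\int_{u,\,u+h\in A_{jk}}(G(u+h)-G(u))^2\,du\,dh.\end{aligned}$$

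Each point lies in at most $2R+1$ of the $A_{jk}$. The sum over $k$ is therefore at most $C2^{-2jm}\delta^{2s}\le C2^{-2j\alpha}$. $\square$

**Proof of Theorem 2.** We have $\|\hat f-f\|_2^2\le2\|\hat g-g\|_2^2$ and $n\ge N$. By Lemma 2, it is enough to show that $E\|\hat g-\bar g\|_2^2\le Cn^{-\beta}$.

The empirical coefficients are those of $\bar g$ plus the noise vector $\sigma n^{-1/2}W\varepsilon$. The rows of $W$ are unit vectors and each original error occurs at most twice in $\varepsilon$, so every noise coordinate has variance at most $2\sigma^2/n$. For a block $B$, write $\tilde\theta_B=b_B+z_B$, where $b_B$ holds the coefficients of $\bar g$ and $z_B$ the noise. By orthonormality,

$$E\|\hat g-\bar g\|_2^2\le\frac{2^{j_0+1}\sigma^2}n+\sum_BE|\eta(b_B+z_B)-b_B|^2.\tag{8}$$

Put $K=n^{1/(2\alpha+1)}$, so that $K/n=K^{-2\alpha}=n^{-\beta}$. Call a block at level $j$ *good* if $2^j>K$ and each of its indices $k$ is at distance more than $2R$ from $0$, $a2^j$ and $2^j$.

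*Blocks that are not good.* The levels with $2^j\le K$ contain at most $2K/L+J$ blocks. Each other level contains at most $3(4R+1)$ blocks that are not good. By (5), any block contributes at most $2t^2+2E|z_B|^2\le CL/n$ to (8). Since $JL\le C(1+\log n)^2\le CK$, these blocks contribute at most

$$C(K+JL)/n\le Cn^{-\beta}.$$

*Good blocks.* The intervals $A_{jk}$ of a good block all lie in $[0,a]$ or all lie in $[a,1]$, at distance more than $R/n$ from the ends of that interval. The function $\phi_{Ji}$ vanishes at distance more than $R/n$ from $i/n+\mathbb Z$. So the rows $(\langle\phi_{Ji},\psi_{jk}\rangle)_i$ of $W$ that belong to the block involve only indices $i\le N$, or only indices $i>N$. Within either range the $\varepsilon_i$ are independent. As the rows are orthonormal, $z_B$ has independent $N(0,\sigma^2/n)$ coordinates.

There are at most $n$ blocks, so by (6) and (7) the good ones contribute at most

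$$18\,E\sum_{B\text{ good}}|b_B|^2+24\sigma^2e^{-L}.$$

The second term is at most $C/n$, because $L\ge\log n-1$. For the first, write $\bar g=(\bar g-g)+g$. Bessel's inequality and Lemmas 2 and 3 give

$$E\sum_{B\text{ good}}|b_B|^2\le2E\|\bar g-g\|_2^2+C\sum_{j:\,2^j>K}2^{-2j\alpha}\le Cn^{-\beta}+CK^{-2\alpha}\le Cn^{-\beta}.$$

Thus (8) is at most $Cn^{-\beta}$. $\square$

**Proof of Theorem 1.** Given $N$, the Poisson design is the uniform design. The conditional risk is therefore at most $CN^{-\beta}$ when $5\le N\le2\mu$, by Theorem 2, and it equals $\|f\|_2^2\le M^2$ otherwise. In particular it is always at most $C$, which proves the theorem for $\mu<10$.

For $\mu\ge10$, the event $|N-\mu|\le\mu/2$ implies $5\le N\le2\mu$. By Chebyshev's inequality, its complement has probability at most $4/\mu$. Hence

$$E\|\hat f-f\|_2^2\le C(\mu/2)^{-\beta}+4C/\mu\le C\mu^{-\beta}.\qquad\square$$

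**Remarks.** None of the following is needed for the proofs above.

1. For any $\lambda>1$, the proof of (7) gives the bound $C_\lambda n^{-1}\sigma^2e^{-\kappa L}$ with $\kappa=(\lambda-1-\log\lambda)/2$. The theorems therefore hold whenever $\kappa\ge\beta$, with constants depending also on $\lambda$. Cai's constant gives $\kappa=1$. Its five-decimal truncation gives $\kappa>1-10^{-6}$, which suffices for $\alpha\le10^5$.

2. Suppose that $N$ is a power of two and that the Besov ball is defined by the wavelet sequence norm. Then Lemma 3 can be omitted, since the coefficients $\theta_{jk}$ of $f$ satisfy $\|\theta_{j\cdot}\|_2\le2^{j(1/2-1/p)}\|\theta_{j\cdot}\|_p\le M2^{-j\alpha}$.

3. The proof of Theorem 1 also applies to the variant analyzed in Chicken (2001), which keeps a random subsample of dyadic size greater than $N/2$. Given $N$, that subsample is again a uniform design.
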